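# THE EXPONENTIAL INEQUALITY FOR PMLEs: A CORRECTED STATEMENT AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inequality of Shen and He for penalized likelihood ratios of independent observations is derived from Markov's inequality by chaining along decreasing upper brackets. The inequality is false under the entropy condition as printed. We prove it under a corrected condition and show by examples that each correction is needed.

**1. Introduction.** This note gives a short, self-contained proof of the large deviation inequality from which Shen and He [10, Theorem 2.1] obtain Hellinger rates for penalized maximum likelihood estimation (PMLE). Their hypothesis must first be repaired. The entropy integral has to start at a fraction of the printed lower limit, large values of the penalty need a condition of their own, and the constant in the entropy bound has to be small. With these changes we obtain their conclusion for the whole range of their other constants.

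Roughness penalties for densities go back to Good and Gaskins [3]. For countable models, Barron and Cover [1] obtained Hellinger rates by applying Markov's inequality to the square root of the likelihood ratio. Results under a bracketing entropy integral have required much more work. The closest to ours are [10] and the inequality of Wong and Shen [13] on which it rests; see also Shen [9]. Birgé and Massart [2], van de Geer [11] and van der Vaart and Wellner [12] use Bernstein-type moment bounds, and Kaji [4] has recently sharpened the comparison of such bounds with the Hellinger distance. All proofs known to us under an integral condition pass through a maximal inequality in which the chain is truncated adaptively at every scale, as in Ossiander [7] and Pollard [8].

We avoid this step. Only an upper bound for the likelihood is wanted, so we approximate from above by a decreasing sequence of brackets. Every link of the chain is then non-positive, and a sum of independent non-positive variables has a sub-Gaussian upper tail under second moments alone. Thus the links need no truncation and no Bernstein condition. No comparison with the Kullback–Leibler divergence and no slicing by Hellinger distance is needed either.

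The ingredients are known. The one-sided tail bound can be found in Maurer [6]. Nested brackets are standard; see [12] and, for nested monotone covers of bounded classes, [5]. Our Lipschitz majorant of the logarithm serves the same purpose as the left truncation in [13] and the mixture with the true density in [2] and [11]. We have not seen the sign of the links used to dispense with adaptive truncation.

Let $Y_1,\dots,Y_n$ be independent, $Y_i$ having density $p_i(\theta,\cdot)$ with respect to a measure $\mu$, where $\theta\in\Theta$. Given a penalty $J:\Theta\to[0,\infty)$ and $\lambda_n>0$, put

$$\tilde L_n(\eta)=\frac1n\sum_{i=1}^n\log p_i(\eta,Y_i)-\lambda_nJ(\eta).$$

A PMLE with tolerance $a_n\geqslant0$ is any $\hat\theta_n$ such that

$$\tilde L_n(\hat\theta_n)\geqslant\sup_{\eta\in\Theta}\tilde L_n(\eta)-a_n. \tag{1.1}$$

Section 2 contains the inequality, its proof and the resulting rate. Section 3 gives the counterexamples and checks the corrected condition for the entropy bounds used in [10].

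**2. The exponential inequality for PMLEs.** For an $n$-tuple of functions $f=(f_1,\dots,f_n)$ let $\|f\|_2^2=n^{-1}\sum_i\int f_i^2\,d\mu$. Operations on tuples are coordinatewise. For identically distributed observations one may simply work with single functions. Write $p(\eta)=(p_i(\eta,\cdot))_{i\leqslant n}$ and

$$h(\eta,\theta)=\|p^{1/2}(\eta)-p^{1/2}(\theta)\|_2,$$

$$A(k)=\{\eta: J(\eta)\leqslant k\},\qquad \mathscr F(k)=\{p^{1/2}(\eta):\eta\in A(k)\}.$$

A *$u$-bracket* is a set $\{f: f^-\leqslant f\leqslant f^+\}$ with $\|f^+-f^-\|_2\leqslant u$. As usual for uncountable classes, the inequalities must hold outside a null set that does not depend on $f$. Let $H(u,\mathscr F)$ be the logarithm of the least number of $u$-brackets covering $\mathscr F$, and zero if $\mathscr F$ is empty. Probabilities of non-measurable events are outer probabilities.

For constants $\kappa,c_1>0$ and a radius $\varepsilon>0$, put $L=c_1\varepsilon^2+\lambda_n(k-1)$ and

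$$\psi(\varepsilon,k)=\begin{cases}\displaystyle L^{-1}\int_{\kappa L}^{L^{1/2}}H^{1/2}(u,\mathscr F(k))\,du&\text{if }L<1,\\[3mm] L^{-1/2}H^{1/2}(\kappa L,\mathscr F(k))&\text{if }L\geqslant1.\end{cases}$$

ASSUMPTION 2.1. For $k=1,2,\dots$,

$$\psi(\varepsilon,k)\leqslant c_2n^{1/2}. \tag{2.1}$$

In [10] the bound is imposed at $k=1$ on a majorant of $\psi$ that is non-increasing in $k$, and the proof there uses it in the form (2.1). The printed condition has $\kappa=1$, says nothing when $L\geqslant1$, and leaves $c_2$ unspecified. By contrast, in [13, Theorem 1] the lower limit and the constant are both small.

THEOREM 2.1. *Let $\kappa,c_1,c_3,c_4$ be positive constants with*

$$2\kappa<1,\qquad 2\kappa c_1+c_3+c_4<1. \tag{2.2}$$

*There are $c_2,c_6>0$, depending only on these constants, such that if Assumption 2.1 holds and $\lambda_nJ(\theta)\leqslant c_3\varepsilon^2$, then*

$$P_\theta\Big(\sup_{h(\eta,\theta)\geqslant\varepsilon}\ \prod_{i=1}^n\frac{p_i(\eta,Y_i)\,e^{-\lambda_nJ(\eta)}}{p_i(\theta,Y_i)\,e^{-\lambda_nJ(\theta)}}\geqslant e^{-c_4n\varepsilon^2}\Big)\leqslant3e^{-c_6n\varepsilon^2}. \tag{2.3}$$

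Proof. By (2.2) we can choose $0<\gamma\leqslant\kappa$ so small that

$$\beta:=2\kappa+60\gamma\leqslant1,\qquad 12\gamma+(1+\gamma)\beta c_1+c_3+c_4<1. \tag{2.4}$$

Take $c_2=\gamma^2$ and $c_6=\gamma^3c_1$.

Write $P_nf=n^{-1}\sum_if_i(Y_i)$, $Pf=\mathrm E_\theta P_nf$ and $\|f\|^2=Pf^2$. For $\eta\in\Theta$ let $h=h(\eta,\theta)$ and $r=p^{1/2}(\eta)/p^{1/2}(\theta)$, defined where the denominator is positive. Then

$$Pr=1-h^2/2,\qquad\|r-1\|\leqslant h.$$

Division by $p^{1/2}(\theta)$ turns a $u$-bracket for $p^{1/2}(\eta)$ into a bracket for $r$ of $\|\cdot\|$-width at most $u$. Below we use these divided brackets.

*Step 1. Markov's inequality.* By independence, $\mathrm E_\theta e^{nP_nz}\leqslant e^{nP(e^z-1)}$. Hence, for fixed $z$ and $y>0$, with probability at least $1-e^{-ny}$,

$$P_nz\leqslant P(e^z-1)+y. \tag{2.5}$$

We need two special cases, each valid with the same probability. Suppose that $z\leqslant0$ and $\|z\|\leqslant\sigma$. Since $e^x-1\leqslant x+x^2/2$ for $x\leqslant0$, applying (2.5) to $sz$ with $s=(2y)^{1/2}/\sigma$ gives

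$$(P_n-P)z\leqslant\sigma(2y)^{1/2}. \tag{2.6}$$

Next, let $\phi(t)=t-1$ for $0\leqslant t\leqslant1$ and $\phi(t)=\log t$ for $t\geqslant1$. This function is increasing and 1-Lipschitz, and $\log t\leqslant\phi(t)\leqslant t-1$. For $0<s\leqslant1$,

$$e^{s\phi(t)}-1-s\phi(t)\leqslant s^2(t-1)^2/2.$$

For $t\leqslant1$ this is the inequality just used. For $t\geqslant1$, both sides vanish at $1$, and the left side has derivative $s(t^s-1)/t\leqslant s^2(t-1)$. So for $g\geqslant0$ with $\|g\|<\infty$, applying (2.5) to $s\phi(g)$ gives

$$(P_n-P)\phi(g)\leqslant s\|g-1\|^2/2+y/s. \tag{2.7}$$

*Step 2. A single class.* Fix $k$. We claim that, outside an event of probability at most $\sum_{j\geqslant1}e^{-j\gamma^2nL}$,

$$P_n\log r\leqslant-(1/2-6\gamma)h^2+(\kappa+30\gamma)L\qquad\text{for all }\eta\in A(k). \tag{2.8}$$

If $L\geqslant1$, at most $e^{\gamma^2nL}$ brackets of width $\kappa L$ cover the class. Apply (2.5) with $y=2\gamma^2L$ to $z=\log g$ for each of their upper ends $g$. Outside an event of probability at most $e^{-\gamma^2nL}$, every $r$ and the upper end $g$ of its bracket satisfy

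$$P_n\log r\leqslant P_n\log g\leqslant Pg-1+2\gamma^2L\leqslant-h^2/2+(\kappa+2\gamma^2)L,$$

which gives (2.8).

Now let $L<1$. Choose scales $\delta_j=2^{-j}\delta_0$, $0\leqslant j\leqslant K$, with

$$\delta_K=(\kappa+\gamma)L,\qquad L^{1/2}/2<\delta_0\leqslant L^{1/2}.$$

Put $H_j=H(\delta_j,\mathscr F(k))$ and $w_j=(H_j/n+\gamma^2L)^{1/2}$. The intervals $(\kappa\delta_j/(\kappa+\gamma),\,\delta_j]$ are disjoint, lie in $[\kappa L,L^{1/2}]$ and have length at least $\gamma\delta_j$. Since $H$ is non-increasing, (2.1) yields $\sum_j\delta_j(H_j/n)^{1/2}\leqslant\gamma L$. Therefore

$$\sum_{j=0}^K\delta_jw_j\leqslant3\gamma L,\qquad\text{and in particular}\quad w_0\leqslant6\gamma L^{1/2}. \tag{2.9}$$

Take a minimal cover at each scale and assign to each $r$ one bracket from each cover. Let $g_j$ be the pointwise minimum of the upper ends of its brackets at the scales $\delta_0,\dots,\delta_j$. Then

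$$g_0\geqslant g_1\geqslant\dots\geqslant g_K\geqslant r,\qquad\|g_j-r\|\leqslant\delta_j.$$

The links $z_j=\phi(g_j)-\phi(g_{j-1})$ satisfy

$$z_j\leqslant0,\qquad\|z_j\|\leqslant\|g_{j-1}-r\|\leqslant2\delta_j.$$

As $\eta$ varies, there are at most $e^{H_0}$ functions $g_0$ and at most $e^{H_0+\dots+H_j}$ functions $z_j$. Apply (2.7) to each $g_0$ with $s=6\gamma$ and $y=w_0^2$. Apply (2.6) to each $z_j$ with $y=w_0^2+\dots+w_j^2$. The total failure probability at level $j$ is at most $e^{-(j+1)\gamma^2nL}$, as the claim allows. When none of these inequalities fails, (2.9) gives, for every $\eta\in A(k)$,

$$(P_n-P)\phi(g_0)\leqslant3\gamma(h+\delta_0)^2+w_0^2/(6\gamma)\leqslant6\gamma h^2+12\gamma L,$$

$$\sum_{j=1}^K(P_n-P)z_j\leqslant2\sqrt2\sum_{j=1}^K\delta_j(w_0+\dots+w_j)\leqslant4\sqrt2\sum_{j=0}^K\delta_jw_j\leqslant17\gamma L.$$

Moreover,

$$P\phi(g_K)\leqslant Pg_K-1\leqslant-h^2/2+(\kappa+\gamma)L.$$

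The three left-hand sides add up to $P_n\phi(g_K)$, which is at least $P_n\log r$. This proves (2.8).

*Step 3. The penalty.* Let $d=\lceil\gamma c_1\varepsilon^2/\lambda_n\rceil$, and use (2.8) for $k_m=1+(m-1)d$, $m\geqslant1$. The corresponding values of $L$ satisfy $L_m\geqslant m\gamma c_1\varepsilon^2$. Put $q=e^{-c_6n\varepsilon^2}$. We may assume that $q\leqslant1/3$, since otherwise (2.3) is trivial. As $mj\geqslant m+j-1$, the total failure probability is at most

$$\sum_{m,j\geqslant1}q^{mj}\leqslant q/(1-q)^2\leqslant3q.$$

Given $\eta$, take the least $m$ with $J(\eta)\leqslant k_m$. Then $k_m\leqslant J(\eta)+d$, so $L_m\leqslant(1+\gamma)c_1\varepsilon^2+\lambda_nJ(\eta)$. Double (2.8) and use $\beta\leqslant1$. Outside the exceptional event, every $\eta\in\Theta$ satisfies

$$\tilde L_n(\eta)-\tilde L_n(\theta)\leqslant-(1-12\gamma)h^2+(1+\gamma)\beta c_1\varepsilon^2+\lambda_nJ(\theta). \tag{2.10}$$

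If $h\geqslant\varepsilon$ and $\lambda_nJ(\theta)\leqslant c_3\varepsilon^2$, then by (2.4) the right side is bounded by a constant strictly less than $-c_4\varepsilon^2$. The product in (2.3) equals $\exp\{n(\tilde L_n(\eta)-\tilde L_n(\theta))\}$, so (2.3) follows. ∎

Remark. The constants in [10] range over $0<c_3<c_1<1$ and $0<c_4<1-c_1$. For every such choice $c_3+c_4<1$, so the theorem applies with any positive

$$\kappa<\tfrac12\min\{1,(1-c_3-c_4)/c_1\}.$$

The bound asserted in [10] is

$$5\exp\big(-c_5n(c_1\varepsilon^2+\lambda_nJ(\theta))\big)+5\exp(-c_6n\varepsilon^2),$$

and (2.3) implies it for any $c_5>0$.

COROLLARY 2.1. *Let the constants be as in the proof of Theorem 2.1, and let Assumption 2.1 hold. Then, outside an event of probability at most $3e^{-c_6n\varepsilon^2}$, every PMLE satisfies*

$$h^2(\hat\theta_n,\theta)\leqslant2\big(\varepsilon^2+\lambda_nJ(\theta)+a_n\big).$$

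*In particular, if $\theta$ is fixed, the assumption holds at $\varepsilon=\varepsilon_n$, $n\varepsilon_n^2\to\infty$ and $a_n=O(\varepsilon_n^2)$, then $h(\hat\theta_n,\theta)=O_p(\max(\varepsilon_n,\lambda_n^{1/2}))$.*

Proof. Inequality (2.10) was obtained without any bound on $\lambda_nJ(\theta)$. At $\eta=\hat\theta_n$ its left side is at least $-a_n$, by (1.1). Finally, (2.4) gives $12\gamma\leqslant1/5$ and $(1+\gamma)\beta c_1<1$. ∎

**3. Examples: the entropy condition.** In the first three examples the observations are i.i.d., $\mu$ is Lebesgue measure on $[0,2]$, and $p(\theta)$ is uniform on $[0,1]$. The letter $B$ denotes a finite union of subintervals of $[0,1]$. In each case $\Theta$ consists of $\theta$ and the parameters $\eta_B$ described.

*The lower limit.* Fix $0<\kappa\leqslant1$ and positive $c_1,\dots,c_4$. We show that the theorem fails, however small $c_2$ is, if either inequality in (2.2) is strictly reversed. This includes the printed value $\kappa=1$.

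Let $\lambda_n=\varepsilon^2$ and $J(\theta)=c_3$, and let $t>0$ be a constant chosen below. For each $B$ of length $\varepsilon$ put

$$p^{1/2}(\eta_B)=1-\varepsilon^2/2+t\varepsilon^2(\mathbf 1_B-\varepsilon)\quad\text{on }[0,1].$$

For small $\varepsilon$ this function is positive, and its square has integral

$$(1-\varepsilon^2/2)^2+t^2\varepsilon^5(1-\varepsilon)<1.$$

Complete it to a root density by a constant on $(1,2]$; the constant does not depend on $B$. Then $h(\eta_B,\theta)=\varepsilon$, and all the $p^{1/2}(\eta_B)$ lie in a single $t\varepsilon^2$-bracket. Give them the same penalty $k_0$. Whatever the sample, some $B$ contains it, and for this $B$

$$\tilde L_n(\eta_B)-\tilde L_n(\theta)=(2t-1-k_0+c_3+o(1))\,\varepsilon^2\qquad(\varepsilon\to0), \tag{3.1}$$

where the $o(1)$ term depends neither on $n$ nor on the sample.

If $2\kappa>1$, take $k_0$ large and $t=\kappa(k_0-1)$. If $2\kappa c_1+c_3+c_4>1$, take $k_0=0$ and $t=\kappa c_1$. In both cases (3.1) exceeds $-c_4\varepsilon^2$ for small $\varepsilon$, so the probability in (2.3) is one for every $n$.

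On the other hand, $\kappa L\geqslant t\varepsilon^2$ whenever $A(k)$ contains the $\eta_B$. Hence $H(u,\mathscr F(k))\leqslant\log2$ for all $k$ and all $u\geqslant\kappa L$, and

$$\psi(\varepsilon,k)\leqslant\big(\log2/(c_1\varepsilon^2)\big)^{1/2}.$$

This majorant is constant in $k$, and it is below $c_2n^{1/2}$ for large $n$. Letting $n\to\infty$ contradicts (2.3), and for $\kappa=1$ it contradicts Theorem 2.1 of [10] as printed. Thus the range of $\kappa$ in (2.2) is the best possible, apart from its endpoint.

*Large penalties.* Fix $\lambda_n$ and $\varepsilon\leqslant1$, let $J(\theta)=0$, and choose $k_0$ with $\lambda_n(k_0-1)\geqslant1$. Choose $0<b\leqslant1/4$ with $\log(1/b)>\lambda_nk_0$. For each $B$ of length $b$, let $p(\eta_B)$ be uniform on $B$ and let $J(\eta_B)=k_0$. Every class $A(k)$ with $L<1$ consists of $\theta$ alone, so its entropy is zero. Yet $h^2(\eta_B,\theta)=2-2b^{1/2}\geqslant1$, and the penalized ratio exceeds one when $B$ contains the sample. So the condition for $L\geqslant1$ cannot be omitted.

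*The constant $c_2$.* Divide $[0,1]$ into $2n$ equal cells, and let $p(\eta_B)$ be uniform on a union $B$ of $n$ of them. Take $J=0$ and $\varepsilon^2=1/2$. All entropies are at most $n\log4$, so (2.1) holds with $c_2^2=2(\log4)/c_1$. But $h^2(\eta_B,\theta)=2-\sqrt2>\varepsilon^2$, and some $B$ contains the sample, giving likelihood ratio $2^n$. So $c_2$ cannot be arbitrary.

*Density estimation.* Suppose that, for some $\alpha>0$ and all $u>0$, $k\geqslant1$,

$$H(u,\mathscr F(k))\leqslant c_0(k/u)^{1/\alpha}.$$

This is the form of the bound used in [10, Section 3] for densities of smoothness $\alpha$. Take $c_1<1$ and $\lambda_n=\varepsilon^2\leqslant1/4$, so that $L\geqslant c_1k\varepsilon^2$. For $L\geqslant1$ we have $\psi\leqslant C(k/L)^{1/(2\alpha)}$. For $L<1$ we integrate the entropy bound. Together these give

$$\sup_k\psi(\varepsilon,k)\leqslant C'\begin{cases}\varepsilon^{-1-1/(2\alpha)}&\text{if }\alpha>1/2,\\ \varepsilon^{-2}\log(1/\varepsilon)&\text{if }\alpha=1/2,\\ \varepsilon^{-1/\alpha}&\text{if }\alpha<1/2,\end{cases}$$

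where $C$ and $C'$ depend only on $\alpha,c_0,c_1,\kappa$. For large $n$, Assumption 2.1 therefore holds when $\varepsilon_n$ is a sufficiently large multiple of

$$n^{-\alpha/(2\alpha+1)},\qquad n^{-1/4}(\log n)^{1/2},\qquad n^{-\alpha/2},$$

respectively. With $\lambda_n=\varepsilon_n^2$ and $a_n=O(\varepsilon_n^2)$, Corollary 2.1 gives $h(\hat\theta_n,\theta)=O_p(\varepsilon_n)$. These are the three rates stated in [10].
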